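\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem*{rmk}{Remark}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Sp}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\rx}{\rho_{\mathcal{X}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Distribution-Free Convergence of Classification Errors\\ with Filtered SGD and Logarithmically Many Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random features make kernel methods scalable only if few of them are needed. Under the strong low-noise condition, stochastic gradient descent (SGD) is known to reach the Bayes error with finitely many features, but their number depends on the input distribution. We determine the cost of excess classification error $\epsilon$ when the input distribution is arbitrary and the log-odds lies in a fixed ball of the reproducing kernel Hilbert space. Ordinary SGD on the logistic loss then needs $\Omega(1/\epsilon)$ features, even with unlimited data. We show that SGD on suitably filtered mini-batches needs only $O(\log(1/\epsilon))$, which is optimal. For every $1\le s\le 1/\epsilon$, the algorithm makes one pass over $\widetilde O(1/(s\epsilon^2))$ examples with memory $\widetilde O(s)$, and no one-pass learner improves on this trade-off beyond logarithmic factors. In particular, the rate $\widetilde O(n^{-1/2})$ is attained with $O(\log n)$ features in nearly linear time. The constants are exponential in a power of the inverse margin. A second filter makes them polynomial at the price of an arbitrarily small power of $1/\epsilon$. For the Gaussian kernel, we also obtain exponential convergence with a number of features that is linear in the dimension and does not depend on the input distribution.
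\end{abstract}

\section{Introduction}
The memory used by a kernel method typically grows with the sample size. Random features \citep{rahimi2008} replace the kernel by an average of $M$ sampled features, and SGD fits the resulting linear model while storing $M$ coefficients. The value of this approach depends on how large $M$ must be for a target accuracy $\epsilon$.

Without assumptions on the input distribution, the known answers are polynomial in $1/\epsilon$. For the squared loss, $\widetilde O(1/\epsilon)$ features and $O(1/\epsilon^2)$ examples give excess loss $\epsilon$ \citep{rudi2017,carratino2018}. For Lipschitz losses, $\widetilde O(1/\epsilon^2)$ features suffice \citep{rahimi2009}, and $\widetilde O(1/\epsilon)$ suffice for smoother targets \citep{li2021}. Calibration inequalities turn such bounds into bounds on the classification error \citep{bartlett2006}.

Classification can be much easier under the \textit{strong low-noise condition}, which keeps the label probabilities away from $1/2$. Building on \citet{pillaud2018} and \citet{nitanda2019}, \citet{yashima2021} proved that a finite $M$ then gives exponential convergence to the Bayes error. Their $M$ depends on the input distribution, through the regularization parameter and an inequality between the $L^\infty$, $L^2$ and kernel norms. This leaves open whether the saving comes from low noise or from regularity of the inputs.

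In this study, we answer that question. For ordinary SGD, regularity is essential: without it, $\Omega(1/\epsilon)$ features are necessary. Nevertheless, low noise permits an exponential saving for every input distribution, provided that the algorithm chooses which examples enter its gradients.

\paragraph{Remark}
It is classical that a large-margin classifier can be \emph{represented}, up to error $\epsilon$, in $O(\log(1/\epsilon))$ random dimensions \citep{balcan2006}. The difficulty is to find it from noisy labels. With so few features, the approximation error on the bulk of the data is far larger than the signal from a misclassified group of mass $\epsilon$. This is related to the amplification of misspecification studied by \citet{amortila2024}. Exhaustive search avoids the difficulty, but takes time $\epsilon^{-C}$ with an exponent that grows as the margin shrinks.

\paragraph{Our Contributions}
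Our contributions are threefold. First, in Section~\ref{sec:search} we give two streaming procedures that locate a rare group on which an unknown linear function is large. They use no labels and allow an arbitrary background distribution.

Second, in Section~\ref{sec:main} we combine them with SGD. For a fixed margin, excess error $\epsilon$ is reached with $O(\log(1/\epsilon))$ features, and the product of sample size and memory is $\widetilde O(\epsilon^{-2})$. A variant has polynomial dependence on the margin.

Third, in Section~\ref{sec:lower} we prove the $\Omega(1/\epsilon)$ lower bound for ordinary loss minimization, and show that our feature count and sample--memory trade-off are optimal.

\section{Problem Setting}
\subsection{Binary Classification Problem}
Let $(X,Y)\sim\rho$ take values in $\mathcal X\times\{-1,1\}$, and let $\rx$ be the law of $X$. Put $\sigma(t)=1/(1+e^{-t})$ and $\psi(t)=\tanh(t/2)$. The log-odds $g_*$ is defined by $\rho(1|x)=\sigma(g_*(x))$. It minimizes the expected logistic loss, and $\E[Y|x]=\psi(g_*(x))$. With the convention $\sgn(0)=-1$, the excess classification error of $g:\mathcal X\to\R$ is
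\begin{equation}\label{eq:excess}
\Ex(g)=\Prob[\sgn g(X)\ne Y]-\Prob[\sgn g_*(X)\ne Y]
=\E\big[|\psi(g_*(X))|\,\one\{\sgn g(X)\ne\sgn g_*(X)\}\big].
\end{equation}

\subsection{Kernel Methods and Random Features}
Let $k(x,x')=\int\varphi(x,\omega)\varphi(x',\omega)\,d\tau(\omega)$ for a probability measure $\tau$. The reproducing kernel Hilbert space $\Sp$ consists of the functions $g=\int\beta(\omega)\varphi(\cdot,\omega)\,d\tau(\omega)$, and $\|g\|_\Sp$ is the least value of $\|\beta\|_{L^2(\tau)}$. For independent $\omega_1,\dots,\omega_M\sim\tau$, set
\[
\phi_M(x)=M^{-1/2}\big(\varphi(x,\omega_1),\dots,\varphi(x,\omega_M)\big)^\top .
\]
\begin{asm}\label{as:feat}
The function $\varphi$ is real and measurable, and $|\varphi|\le1$.
\end{asm}
\begin{asm}\label{as:rkhs}
We have $g_*\in\Sp$ and $\|g_*\|_\Sp\le B$, where $B\ge1$.
\end{asm}
\begin{asm}[Strong low noise]\label{as:noise}
We have $|g_*(X)|\ge m$ almost surely, where $0<m\le1$.
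\end{asm}
We write $\mathcal P(B,m)$ for the distributions satisfying Assumptions~\ref{as:rkhs} and~\ref{as:noise}, and call $m/B$ the margin. Nothing else is assumed about $\rx$. By \emph{Gaussian features} on $\R^d$ we mean $\varphi(x,(v,b))=\cos(v^\top x+b)$, with independent $v\sim N(0,I_d)$ and $b$ uniform on $[0,2\pi]$. Their kernel is $\frac12e^{-\|x-x'\|^2/2}$.

\subsection{Filtered Stochastic Gradient Descent}
The algorithm maintains $w\in\R^M$ and filters examples in two stages. The first stage is the local case-control sampling of \citet{fithian2014}. An example $(X,Y)$ is replaced by the \emph{thinned example}
\[
(Z,\widetilde Y)=\begin{cases}(\phi_M(X),Y)&\text{with probability }\sigma(-Yw^\top\phi_M(X)),\\(0,0)&\text{otherwise.}\end{cases}
\]
Then $\|Z\|\le1$, and $-\widetilde YZ$ is an unbiased estimate of the gradient of the logistic loss.

The second stage keeps only the examples in a \emph{cell}. A cell is a subset of the unit ball obtained by intersecting finitely many (possibly zero) sets of the form
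\[
U(r,\theta)=\{z:|\ip rz|>\theta\}.
\]
Cells are proposed by a procedure with the following guarantee. In our application, $h$ is proportional to the unknown error of $w$.

\begin{dfn}\label{def:search}
Let $\nu$ be a distribution on the unit ball of $\R^M$, and let $\|h\|\le1$. For $q,\alpha>0$, a cell $U$ is \emph{informative} if
\[
\nu(U)\ge q\qquad\text{and}\qquad\E_{Z\sim\nu}[\ip hZ^2\mid Z\in U]\ge\alpha .
\]
A \emph{$(\gamma,p)$-search} with parameters $(n_1,K,q,\alpha,\chi)$, where $\alpha\le\gamma$, reads $n_1$ independent points from $\nu$ and outputs at most $K$ cells. It knows neither $\nu$ nor $h$. Whenever $\nu(\ip hZ\ge\gamma)\ge p$, one of its cells must be informative with probability at least $\chi$.
\end{dfn}

Given $\epsilon\in(0,1/2]$, Algorithm~\ref{alg} uses a search with $\gamma=m/(8B)$ and $p=\epsilon/24$, together with
\begin{equation}\label{eq:par}
\begin{gathered}
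\zeta=\frac{\alpha^2}{100B},\qquad V=\Big\lfloor\frac{8B^2}{\alpha^2}\Big\rfloor+1,\qquad
R=\Big\lceil\frac1\chi\log\frac{4V}\epsilon\Big\rceil,\qquad
k_0=\Big\lceil\frac8{\zeta^2}\log\frac{8VRK}{\epsilon}\Big\rceil,\\
n_2=\Big\lceil\frac{2k_0}q\Big\rceil,\qquad n=VR(n_1+n_2),\qquad
M=\Big\lceil\frac{32B^4}{\zeta^4}\log\frac{14n}{\epsilon^2}\Big\rceil .
\end{gathered}
\end{equation}
It performs at most $VR$ rounds and reads at most $n$ examples, each of them once.

\begin{algorithm}[t]
\caption{Random Features + Filtered SGD}\label{alg}
\begin{algorithmic}
\STATE Draw $\omega_1,\dots,\omega_M\sim\tau$ and set $w\leftarrow0$
\REPEAT
\STATE Run the search on the points $Z$ of the next $n_1$ thinned examples
\STATE Read $n_2$ further thinned examples
\STATE For each proposed cell $U$, let $\widehat G_U$ be the mean of $\widetilde YZ$ over the first $k_0$ of them with $Z\in U$
\STATE Discard the cells that received fewer than $k_0$ examples
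\IF{some remaining cell has $\|\widehat G_U\|\ge\alpha/2$}
\STATE $w\leftarrow w+\widehat G_U$ for one such cell
\ENDIF
\UNTIL{$R$ consecutive rounds have made no update, or $V$ updates have been made}
\STATE \textbf{return} $\widehat g=w^\top\phi_M$
\end{algorithmic}
\end{algorithm}

\paragraph{Computational Complexity}
As in \citet{yashima2021}, evaluating one feature costs one operation, and the data-independent variables $\omega_i$ are not counted as memory. Our memory lower bound likewise gives the learner free access to data-independent randomness.

\section{Analysis of Searches for Rare Errors}\label{sec:search}
Let $A=\{z:\ip hz\ge\gamma\}$. The mean of $\nu(\cdot|A)$ has norm at least $\gamma$, so two points of $A$ have average inner product at least $\gamma^2$. This suggests drawing an \emph{anchor} $z_0\sim\nu$, which lies in $A$ with probability at least $p$, and proposing $U(z_0,\theta)$. However, the anchor may also be correlated with much larger groups, which then dominate the cell.

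We remove these correlations by \emph{deflation}. Given $r_1$, a threshold $\theta$ and points $z_1,\dots,z_N$, set
\begin{equation}\label{eq:defl}
r_{t+1}=r_t-\theta\,\sgn(\ip{r_t}{z_t})\,\one\{z_t\in U(r_t,\theta)\}\,z_t .
\end{equation}
At most $\theta^{-2}$ steps change the vector, so a typical cell $U(r_t,\theta)$ has small mass. The main difficulty is that deflation can also destroy the correlation between the anchor and $A$. The two searches handle this in different ways. Throughout this section, $0<\gamma\le1/8$, $0<p\le1/2$, and $s$ is an integer with $1\le s\le1/p$.

\subsection{Search with Several Thresholds}
Put
\[
J=\lceil16/\gamma^2\rceil,\qquad\theta_j=(2J)^{-j},\qquad N_0=\lceil1/p\rceil,\qquad N_j=N_{j-1}\theta_j^{-3}\quad(1\le j\le J).
\]
The search reads $s$ anchors and then $N_J$ further points. For each anchor and each $j$, it runs \eqref{eq:defl} from that anchor with threshold $\theta_j$ on the first $N_j$ of these points. All runs proceed in parallel. It outputs every distinct cell $U(r_t,\theta_j)$ that occurs.

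\begin{thm}\label{thm:s1}
For some $\Gamma=\exp(O(\gamma^{-4}\log(1/\gamma)))$, this procedure is a $(\gamma,p)$-search with
\[
n_1\le\Gamma/p,\qquad K\le\Gamma s,\qquad q\ge p/\Gamma,\qquad\alpha=(\gamma\theta_J/8)^2\ge1/\Gamma,\qquad\chi=\gamma sp/16 .
\]
It stores $O(KM)$ numbers and uses $O(KM)$ operations per point.
\end{thm}

The essential point is that $\alpha$ depends on neither $p$ nor $M$. The idea of the proof, given in Appendix~\ref{app:s1}, is as follows. If the cells are rarely informative, deflation hardly changes the inner product with $h$. The $J$ expected deflated vectors are then all correlated with $h$. Because the thresholds are well separated, these vectors are also nearly orthogonal. No vector in the unit ball can be correlated with so many nearly orthogonal directions.

\subsection{Further Analysis with Nested Cells}
The second search has polynomial dependence on $\gamma$. Fix an integer $L\ge1$, and put
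\begin{gather*}
J=L^2,\qquad a_0=\gamma^2/8,\qquad a_{j+1}=a_j^2/8,\qquad a=a_J,\qquad\kappa=\lceil(pa)^{-1/J}\rceil,\qquad\lambda_0=a^5p^{1/L}/64,\\
\alpha=\lambda_0\gamma^2/2,\qquad q=pa^L,\qquad k_1=\lceil2/\alpha^2\rceil,\qquad n_0=\lceil16(k_1+3\kappa/a)/q\rceil .
\end{gather*}
The search reads $L$ blocks of $n_0$ points and draws one uniform $u\in(0,1]$ for each block. It runs $s$ copies, which share the blocks and the variables $u$. Each copy starts with the whole ball as its cell $U$. On each block it performs the following steps, using only the points in $U$, and halts if these run out.
\begin{enumerate}
\item Compute the second moment matrix $\widehat\Sigma$ of $k_1$ points, and set $P=\lambda_0(\widehat\Sigma+\lambda_0I)^{-1}$.
\item Using its own randomness, draw $j$ uniformly from $\{0,\dots,J-1\}$, $N$ uniformly from the powers of two in $[1,1/(pa)]$, and $i$ uniformly from $\{1,\dots,8\kappa N\}$. Read $8\kappa N$ points, and let $z_0$ be the $i$-th.
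\item Read $z_1,\dots,z_N$. Run \eqref{eq:defl} from $Pz_0$ on $Pz_1,\dots,Pz_N$ with $\theta=a_j/4$, and let $r=r_{\lceil uN\rceil}$.
\item Replace $U$ by $U\cap U(Pr,\theta)$.
\end{enumerate}
The output consists of all cells held by any copy at any time.

\begin{thm}\label{thm:s2}
For some $C$ depending only on $L$, this procedure is a $(\gamma,p)$-search with
\[
n_1\le\gamma^{-C}p^{-1-2/L},\quad K=s(L+1),\quad q\ge\gamma^Cp,\quad\alpha\ge\gamma^Cp^{1/L},\quad\chi\ge\gamma^Csp^{1+2/L}.
\]
It stores $O(sLM^2)$ numbers and uses $O(sLM^3)$ operations per point.
\end{thm}

Here the anchor need not lie in $A$. We show in Appendix~\ref{app:s2} that, for a suitable $N$, a guess that succeeds with probability about $1/N$ multiplies the relative mass of $A$ by about $N$. The gains multiply to at most $1/p$, so the whole sequence of guesses succeeds with probability about $p$.

\paragraph{Comparison to Previous Results}
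The bound on the number of deflation steps is the perceptron argument of \citet{novikoff1962}. Recursive localization around data points resembles data-dependent hashing \citep{andoni2015}. Correcting a predictor on subpopulations with biased residuals is the principle of multicalibration \citep{hebert2018}, where a class of subpopulations is given in advance. Conditioning on regions is also used to learn noisy halfspaces \citep{diakonikolas2019}, with a guarantee relative to the largest noise rate instead of the Bayes error. Theorems~\ref{thm:s1} and~\ref{thm:s2} add that about $1/p$ candidate cells suffice, in any dimension, and that they can be generated in small memory.

\section{Main Result}\label{sec:main}
\begin{thm}\label{thm:main}
Suppose Assumptions~\ref{as:feat} and~\ref{as:rkhs} hold. Let $0<m\le1$ and $0<\epsilon\le1/2$, and let $s$ be an integer with $1\le s\le1/\epsilon$. With either search, the output of Algorithm~\ref{alg} satisfies
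\begin{equation}\label{eq:goal}
\rx\big(|g_*|\ge m,\ \sgn(g_*)\,\widehat g\le m/2\big)\le\epsilon
\end{equation}
with probability at least $1-\epsilon$. In particular, $\E[\Ex(\widehat g)]\le2\epsilon$ for every $\rho\in\mathcal P(B,m)$. The costs are as follows.
\begin{enumerate}
\item[(a)] With the first search, for some $\Gamma=\exp(O((B/m)^4\log(2B/m)))$,
\[
M\le\Gamma\log\frac1\epsilon,\qquad n\le\frac{\Gamma}{s\epsilon^2}\log^2\frac1\epsilon .
\]
The algorithm stores at most $\Gamma s\log(1/\epsilon)$ numbers and uses at most $\Gamma\epsilon^{-2}\log^3(1/\epsilon)$ operations.
\item[(b)] Let $0<\delta\le1$, and use the second search with $L=\lceil40/\delta\rceil$. For $\Gamma_\delta=(2B/m)^{C_\delta}$, where $C_\delta$ depends only on $\delta$,
\[
M\le\Gamma_\delta\,\epsilon^{-\delta},\qquad n\le\frac{\Gamma_\delta}{s\epsilon^{2+\delta}} .
\]
The algorithm stores at most $\Gamma_\delta s\epsilon^{-\delta}$ numbers and uses at most $\Gamma_\delta\epsilon^{-2-\delta}$ operations.
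\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:main}. It also shows that in (a), apart from counters, $O(\log(\Gamma M))$ bits per number suffice.

\paragraph{General Low-Noise Conditions}
Inequality \eqref{eq:goal} does not require Assumption~\ref{as:noise}, and it implies $\Ex(\widehat g)\le\epsilon+\frac m2\rx(|g_*|<m)$. Suppose $\rx(|g_*|<t)=O(t^{\varkappa})$, and take $m=\epsilon^{1/(1+\varkappa)}$ and $s=1$. Part (b) gives excess error $O(\epsilon)$ with $O(\epsilon^{-\delta-C_\delta/(1+\varkappa)})$ features and memory. Thus the memory exponent can be made to vanish as $\varkappa\to\infty$.

\medskip
For Gaussian features on a bounded domain, the dependence of $M$ on $\epsilon$ disappears. Fix the features and run Algorithm~\ref{alg} with the first search $t$ times on fresh data. Replace any output with $\|w\|>4B$ by zero, and let $\overline g_t$ be the running average of the outputs. This uses at most $tn$ examples.

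\begin{cor}\label{cor}
Let $\mathcal X$ be the unit ball of $\R^d$. With $\Gamma$ as in Theorem~\ref{thm:main}(a), use $M\ge\Gamma(d+\log(1/\delta'))$ Gaussian features in place of the value in \eqref{eq:par}. For every $\rho\in\mathcal P(B,m)$ there is $\epsilon_0>0$ such that the following holds when $\epsilon<\epsilon_0$. With probability at least $1-\delta'$ over the features, for all $t\ge1$,
\[
\E[\Ex(\overline g_t)\mid\omega_1,\dots,\omega_M]\le\exp\Big(-\frac{m^2t}{800B^2}\Big).
\]
\end{cor}

The length of a run depends on $\rx$ through $\epsilon_0$, but the number of features does not. No density is required.

\paragraph{Computational Viewpoint}
Fix $B$ and $m$. With $s=1$, Theorem~\ref{thm:main}(a) gives excess error $\widetilde O(n^{-1/2})$ with $O(\log n)$ features, $O(\log n)$ stored numbers and $O(n\log n)$ operations. The distribution-free results cited in the introduction need at least $\sqrt n$ features and $n^{3/2}$ operations for this rate. With $s=\lfloor1/\epsilon\rfloor$, the rate becomes $\widetilde O(1/n)$, still with $O(\log n)$ features. Small feature counts under low noise were also obtained by \citet{sun2018} and \citet{yamasaki2021}. They sample features from a distribution adapted to $\rx$ and impose spectral or geometric conditions. We sample from $\tau$ itself, and the constants in Theorem~\ref{thm:main} do not depend on the dimension.

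\section{Lower Bounds}\label{sec:lower}
All results of this section use Gaussian features, with inputs among the standard basis vectors of $\R^d$. The dimension is allowed to grow.

\begin{thm}\label{thm:cvx}
Let $\ell:\R\to[0,\infty)$ be convex and twice continuously differentiable near $0$, with $\ell'(0)<0<\ell''(0)$. There are $m,c>0$, depending only on $\ell$, such that for every $M$ some $\rho\in\mathcal P(1,m)$ has the following property. For every $\lambda\ge0$, with probability at least $c$ over the features, the objective
\[
\E\big[\ell(Yw^\top\phi_M(X))\big]+\frac\lambda2\|w\|^2
\]
has a unique minimizer, whose excess classification error is at least $c/M$.
\end{thm}

This covers the logistic, squared and exponential losses. The averaged SGD of \citet{yashima2021} converges to such a minimizer, so its dependence on $\rx$ cannot be removed by a sharper analysis. The mechanism is that $M$ random features act like an additional ridge penalty of order $1/M$, as \citet{jacot2020} observed for regression. That penalty suppresses groups of mass much smaller than $1/M$.

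The next theorem shows that Theorem~\ref{thm:main}(a) is optimal in $\epsilon$. A one-pass learner with $S$ bits may compute arbitrarily and use free randomness, but retains only $S$ bits between examples. Its classifier is determined by its final state and its randomness, and need not use random features.

\begin{thm}\label{thm:opt}
There is an absolute constant $c>0$ such that the following hold.
\begin{enumerate}
\item[(a)] For every $M$ there is $\rho\in\mathcal P(1,1/15)$ such that, with probability at least $1/4$, every $w\in\R^M$ has $\Ex(w^\top\phi_M)\ge ce^{-5M}$.
\item[(b)] Let $\epsilon\le c$. Suppose that in every dimension some one-pass learner with $n$ examples and $S$ bits has expected excess error at most $\epsilon$ on all of $\mathcal P(1,1/15)$. Then
\[
n\ge c/\epsilon\qquad\text{and}\qquad n(S+\log n)\ge c/\epsilon^2 .
\]
\end{enumerate}
\end{thm}

Part (b) is a reduction from the needle problem, whose memory complexity was determined by \citet{lovett2023} and \citet{braverman2024}.

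\section{Conclusion}
Under the strong low-noise condition and an arbitrary input distribution, $\Theta(\log(1/\epsilon))$ random features are necessary and sufficient for excess error $\epsilon$, while ordinary loss minimization needs $\Omega(1/\epsilon)$. Filtered SGD attains this count together with the optimal sample--memory trade-off, up to logarithmic factors in the latter.

These results concern orders of growth. The constants $\Gamma$ and $C_\delta$ are large, and we do not claim that the searches are practical as stated. We have not obtained polylogarithmic memory and polynomial dependence on the margin simultaneously, and we leave this as an open problem.

\appendix
\part*{Appendix}

\section{Notation and Useful Propositions}
We write $\nu_U=\nu(\cdot|U)$ and use the following elementary fact, valid for $c>0$:
\begin{equation}\label{eq:rev}
W\le1\ \text{ and }\ \E W\ge2c\quad\Longrightarrow\quad\Prob[W>c]\ge c .
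\end{equation}
The first lemma collects the properties of deflation.

\begin{lem}\label{lem:defl}
Let $\|r_1\|\le1$, and let $z_1,\dots,z_N$ be independent draws from a distribution $\nu$ on the unit ball, independent of $r_1$. Define $r_t$ by \eqref{eq:defl} and put $U_t=U(r_t,\theta)$. Let $T$ be independent and uniform on $\{1,\dots,N\}$.
\begin{enumerate}
\item[(i)] We have $\|r_t\|\le1$, and at most $\theta^{-2}$ indices satisfy $z_t\in U_t$.
\item[(ii)] We have $\E\sum_{t\le N}\nu(U_t)\le\theta^{-2}$, and hence $\E\,\nu(U_T)\le1/(N\theta^2)$.
\item[(iii)] For every $v$, $\ |\ip v{r_T-r_1}|\le\theta\sum_{t\le N}|\ip v{z_t}|\,\one\{z_t\in U_t\}$.
\end{enumerate}
\end{lem}
\begin{proof}
If $z_t\in U_t$, then $\|r_{t+1}\|^2\le\|r_t\|^2-2\theta|\ip{r_t}{z_t}|+\theta^2\le\|r_t\|^2-\theta^2$. This proves (i). Since $z_t$ is independent of $U_t$, taking expectations gives (ii). Summing \eqref{eq:defl} gives (iii).
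\end{proof}

The second lemma is a standard sampling argument. Write $g_*=\int\beta\varphi\,d\tau$ with $\|\beta\|_{L^2(\tau)}\le B$, and define
\[
H=2B^2/\zeta,\qquad\beta_H=\beta\,\one\{|\beta|\le H\},\qquad w_*=M^{-1/2}(\beta_H(\omega_i))_{i\le M}.
\]

\begin{lem}\label{lem:approx}
Let $e_M=\exp(-M\zeta^4/(32B^4))$. Then $\Prob[\|w_*\|>2B]\le e_M$. For every $x$,
\[
|\E[w_*^\top\phi_M(x)]-g_*(x)|\le\zeta/2,\qquad\Prob\big[|w_*^\top\phi_M(x)-g_*(x)|>\zeta\big]\le2e_M .
\]
\end{lem}
\begin{proof}
The bias is at most $\int|\beta|\one\{|\beta|>H\}\,d\tau\le B^2/H=\zeta/2$. The variable $w_*^\top\phi_M(x)$ is a mean of $M$ independent terms in $[-H,H]$. By Hoeffding's inequality, it deviates from its expectation by more than $\zeta/2$ with probability at most $2\exp(-M\zeta^2/(8H^2))=2e_M$. Similarly, $\|w_*\|^2$ is a mean of terms in $[0,H^2]$ with expectation at most $B^2$. It exceeds $4B^2$ with probability at most $\exp(-18MB^4/H^4)\le e_M$.
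\end{proof}

The following result is used only for Theorem~\ref{thm:opt}(b).

\begin{prop}[Theorem 1.9 in the arXiv version of \citealp{braverman2024}]\label{prop:needle}
There are absolute constants $\eta_0,c_0>0$ with the following property. Consider streams of $n'$ items from a set of size at least $100n'$. In the uniform model, the items are independent and uniform. In the needle model, a needle is first drawn uniformly; each item then independently equals the needle with probability $p$ and is uniform otherwise. A one-pass algorithm that distinguishes the models, with error probabilities summing to at most $\eta_0$, uses at least $c_0/(p^2n')$ bits.
\end{prop}

\section{Proof of Theorem~\ref{thm:s1}}\label{app:s1}
Take $q=1/N_J$. We have $n_1=s+N_J$ and $N_J=N_0(2J)^{3J(J+1)/2}$. By Lemma~\ref{lem:defl}(i), we may take $K=2sJ\theta_J^{-2}$. These give the stated bounds on the parameters and costs. It remains to verify the success probability.

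Let $A=\{z:\ip hz\ge\gamma\}$ satisfy $\nu(A)\ge p$. Some anchor lies in $A$ with probability at least $1-(1-p)^s\ge sp/2$. Condition on this event. The first such anchor $z_0$ has law $\nu_A$ and is independent of the later points. Let $F$ be the event that some cell generated from $z_0$ is informative. It suffices to prove $\Prob[F]\ge\gamma/8$. Suppose that $\Prob[F]<\gamma/8$.

Let $r^{(j)}$ be the vector in run $j$ from $z_0$ at an independent uniform time in $\{1,\dots,N_j\}$. Put $\overline r_j=\E r^{(j)}$ and $\vartheta=1/(2J)$.

\paragraph{Correlation with $h$.}
Consider run $j$, with cells $U_t$. By Lemma~\ref{lem:defl}(iii),
\[
\ip h{r^{(j)}}\ge\gamma-2\cdot\one_F-\theta_j\sum_{t\le N_j}|\ip h{z_t}|\,\one\{z_t\in U_t,\ U_t\text{ is not informative}\}.
\]
On $F$ this holds trivially, since the right side is at most $-1$. A cell $U$ that is not informative satisfies $\int_U|\ip hz|\,d\nu\le q+\sqrt\alpha\,\nu(U)$. Since $z_t$ is independent of $U_t$, Lemma~\ref{lem:defl}(ii) gives
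\begin{equation}\label{eq:corr}
\ip h{\overline r_j}\ge\gamma-\frac\gamma4-\theta_jN_jq-\frac{\sqrt\alpha}{\theta_j}\ge\frac\gamma2 .
\end{equation}
Here we used $N_jq\le1$, $\theta_j\le\gamma/8$ and $\sqrt\alpha\le\gamma\theta_j/8$.

\paragraph{Near orthogonality.}
Let $i<j$. Let $v$ be a copy of $r^{(j)}$ that is independent of everything else, and put $U'=U(v,\theta_j)$. Then $\ip{\overline r_i}{\overline r_j}=\E\ip{r^{(i)}}v$. On the unit ball, $|\ip vz|\le\theta_j+\one_{U'}(z)$. Applying Lemma~\ref{lem:defl}(i) and (iii) to run $i$,
\[
|\ip{r^{(i)}}v|\le\theta_j+\one_{U'}(z_0)+\frac{\theta_j}{\theta_i}+\sum_{t\le N_i}\one_{U'}(z_t).
\]
Given $v$, the right side has expectation at most
\[
2\vartheta+(1/p+N_i)\nu(U')\le2\vartheta+2N_i\nu(U').
\]
By Lemma~\ref{lem:defl}(ii), $\E\,\nu(U')\le1/(N_j\theta_j^2)=\theta_j/N_{j-1}\le\vartheta/N_i$. Hence $|\ip{\overline r_i}{\overline r_j}|\le4\vartheta$.

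Combining this with \eqref{eq:corr} and $\|\overline r_j\|\le1$, we obtain
\[
\frac{\gamma^2}4\le\Big\|\frac1J\sum_{j=1}^J\overline r_j\Big\|^2\le\frac1J+4\vartheta=\frac3J\le\frac{3\gamma^2}{16},
\]
a contradiction.\qed

\section{Proof of Theorem~\ref{thm:s2}}\label{app:s2}
Let $A$ be as in Appendix~\ref{app:s1}. We first analyze a \emph{guided} copy, whose choices of $(j,N,i)$ may depend on $\nu$, $h$ and the block.

\begin{lem}\label{lem:step}
Suppose that $U$ is not informative, $\nu(A\cap U)\ge q$ and $\nu_U(A)\ge p$. There is a rule for choosing $(j,N,i)$ such that, with probability at least $1/16$ over the block and $u$, the copy does not halt and its new cell $U'$ satisfies
\begin{equation}\label{eq:step}
\nu(A\cap U')\ge a\,\nu(A\cap U),\qquad\nu_{U'}(A)\ge\frac{a^3N}4\,\nu_U(A),\qquad\frac{a^3N}4>2p^{-1/L}.
\end{equation}
\end{lem}
\begin{proof}
Extend the block indefinitely for the moment. Its points in $U$ are then independent draws from $\nu_U$.

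\emph{The matrix $P$.} Let $\Sigma=\E_{\nu_U}[ZZ^\top]$. Since $\E\|\widehat\Sigma-\Sigma\|_F^2\le1/k_1\le\alpha^2/2$, we have $\|\widehat\Sigma-\Sigma\|_{\mathrm{op}}\le\alpha$ with probability at least $1/2$. Assume this. As $\nu(U)\ge q$ and $U$ is not informative, $h^\top\Sigma h<\alpha$. The definition of $P$ gives $0\preceq P\preceq I$, $P\widehat\Sigma P\preceq(\lambda_0/4)I$ and $(I-P)^2\preceq\widehat\Sigma/(4\lambda_0)$. Therefore
\[
P\Sigma P\preceq\lambda_0I,\qquad\|h-Ph\|^2\le\frac{2\alpha}{4\lambda_0}=\frac{\gamma^2}4 .
\]
Put $\mu=\E[PZ\mid Z\in A\cap U]$. Then $\ip\mu h\ge\gamma/2$, so $2a_0\le\|\mu\|^2\le1$.

\emph{Choice of $j$ and $N$.} Let $t_j=\nu_U(|\ip\mu{PZ}|>a_j)$, which is nondecreasing in $j$. The mean of $\ip\mu{PZ}$ on $A\cap U$ is $\|\mu\|^2$. Thus \eqref{eq:rev} and Chebyshev's inequality give
\[
t_0\ge a\,\nu_U(A)\ge pa,\qquad t_J\le\lambda_0/a^2=a^3p^{1/L}/64 .
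\]
Since $t_J/t_0\le\kappa^J$, some $j<J$ has $t_{j+1}\le\kappa t_j$. Choose this $j$, and the power of two $N$ with $1/8<Nt_{j+1}\le1/4$. Then
\begin{equation}\label{eq:N}
\frac{8p^{-1/L}}{a^3}<N\le\frac1{4a\,\nu_U(A)}\le\frac1{pa}.
\end{equation}
So $N$ is admissible, and the last inequality of \eqref{eq:step} holds.

\emph{Choice of the anchor.} We have $8\kappa Nt_j>1$. With probability at least $1/2$, one of the $8\kappa N$ candidates therefore satisfies $|\ip\mu{Pz_0}|>a_j$. Choose the first one.

\emph{Deflation.} With probability at least $1-Nt_{j+1}\ge3/4$, all of $z_1,\dots,z_N$ satisfy $|\ip\mu{Pz_t}|\le a_{j+1}$. Apply Lemma~\ref{lem:defl} to the law of $PZ$ under $\nu_U$. By part (ii) and Markov's inequality, $\nu_U(U')\le4/(N\theta^2)$ with probability at least $3/4$. Both events hold with probability at least $1/2$, and then parts (i) and (iii) give
\[
|\ip\mu r|\ge a_j-a_{j+1}/\theta=2\theta .
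\]
Hence $\E[|\ip r{PZ}|\mid Z\in A\cap U]\ge2\theta$, and \eqref{eq:rev} yields $\nu(A\cap U')\ge\theta\,\nu(A\cap U)$. It follows that $\nu_{U'}(A)\ge(\theta^3N/4)\,\nu_U(A)$. Since $\theta\ge a$, we have proved that \eqref{eq:step} holds with probability at least $1/8$.

\emph{Length of the block.} By \eqref{eq:N}, at most $k_1+3\kappa/(a\nu_U(A))$ points in $U$ are needed. The expected waiting time for that many is at most
\[
\frac{k_1}{\nu(U)}+\frac{3\kappa}{a\,\nu(A\cap U)}\le\frac{n_0}{16}.
\]
By Markov's inequality, restricting to $n_0$ points loses probability at most $1/16$.
\end{proof}

Run the guided copy until its cell is informative or a step fails to satisfy \eqref{eq:step}. After $l\le L$ successful steps with lengths $N^{(1)},\dots,N^{(l)}$, its cell $U$ satisfies
\begin{equation}\label{eq:tele}
\nu(A\cap U)\ge pa^l\ge q,\qquad1\ge\nu_U(A)\ge p\prod_{t\le l}\frac{a^3N^{(t)}}4\ge p\,(2p^{-1/L})^l .
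\end{equation}
Thus Lemma~\ref{lem:step} remains applicable, and $l=L$ is impossible. With probability at least $16^{-L}$, the guided copy therefore reaches an informative cell after some $l<L$ successful steps.

Fix blocks and variables $u$ for which this happens. The guided choices are now a fixed sequence. Let $b=1+\log_2(1/(pa))$. By \eqref{eq:tele}, an actual copy makes exactly these choices with probability at least
\[
\prod_{t\le l}\frac1{8\kappa JbN^{(t)}}\ge\chi_0:=p\Big(\frac{a^3}{32\kappa Jb}\Big)^L .
\]
The copies choose independently and $s\chi_0\le1$. Hence we may take $\chi=16^{-L}s\chi_0/2$.

Finally, $a\ge\gamma^{2^{J+2}}$. Both $\kappa$ and $b$ are at most $(pa)^{-1/L^2}$ times a constant depending on $L$. Such constants can be absorbed into a power of $1/\gamma$, because $\gamma\le1/8$. This gives the stated bounds, with $n_1=Ln_0$. Each copy stores $O(1)$ matrices and $O(L)$ vectors, and inverts one matrix per block, which gives the costs.\qed

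\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We first treat the case in which the features approximate the log-odds everywhere.

\begin{prop}\label{prop:ideal}
Fix any $M$ and any features. Suppose the log-odds $g_0$ of the data satisfies $\sup_x|g_0(x)-w_*^\top\phi_M(x)|\le\zeta$ for some $\|w_*\|\le2B$. With probability at least $1-\epsilon/2$, the output of Algorithm~\ref{alg} satisfies $\|w\|\le4B$ and
\begin{equation}\label{eq:acc}
\rx\big(|g_0|\ge m,\ \sgn(g_0)\,w^\top\phi_M\le m/2\big)\le\epsilon/2 .
\end{equation}
\end{prop}
\begin{proof}
For the current $w$, put $f=w^\top\phi_M$ and $\Delta=w_*-w$, and let $\nu$ be the law of $Z$.

\emph{Gradient estimates.} Given $X=x$, an example is kept with label $y$ with probability $\sigma(yg_0(x))\sigma(-yf(x))$. Conditional on being kept, its log-odds is therefore $g_0(x)-f(x)$. As $\psi$ is $1/2$-Lipschitz and $\psi(0)=0$,
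\[
\big|\E[\widetilde Y\mid Z]-\psi(\ip\Delta Z)\big|\le\zeta/2 .
\]
For a cell of positive mass, define $G_U=\E[\psi(\ip\Delta Z)Z\mid Z\in U]$. Let $\xi=\epsilon/(8VRK)$. By McDiarmid's inequality, the mean of $k_0$ i.i.d.\ vectors in the unit ball is within $(1+\sqrt{2\log(1/\xi)})/\sqrt{k_0}\le\zeta$ of its expectation, except with probability $\xi$. By Chernoff's inequality, a cell of mass at least $q$ is discarded with probability at most $e^{-k_0/4}\le\xi$.

Each cell is tested on fresh examples, and there are at most $VRK$ cells. Thus, with probability at least $1-\epsilon/4$, no cell of mass at least $q$ is ever discarded, and every remaining cell satisfies
\begin{equation}\label{eq:est}
\|\widehat G_U-G_U\|\le2\zeta\le\alpha/50 .
\end{equation}
Call this event $\Omega_1$.

\emph{Every update makes progress.} Suppose $\Omega_1$ holds and $\|\Delta\|\le2B$. Since $t\psi(t)\ge2\psi(t)^2$, we have $\ip{G_U}\Delta\ge2\|G_U\|^2$, and so $\|\Delta-G_U\|^2\le\|\Delta\|^2-3\|G_U\|^2$. If $U$ is used for an update, \eqref{eq:est} gives $\|G_U\|\ge0.48\alpha$. Consequently
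\[
\|\Delta-\widehat G_U\|^2\le\|\Delta\|^2-3(0.48\alpha)^2+8B\zeta+4\zeta^2\le\|\Delta\|^2-\alpha^2/2 .
\]
Initially $\|\Delta\|\le2B$. On $\Omega_1$ this bound therefore persists, $\|w\|\le4B$, and fewer than $V$ updates occur. The algorithm then stops after $R$ rounds without an update.

\emph{An inaccurate iterate is updated.} Suppose $\|\Delta\|\le2B$ and $w$ violates \eqref{eq:acc}. At every $x$ in the set appearing there, $|\ip\Delta{\phi_M(x)}|\ge m/2-\zeta\ge m/4$. Moreover, an example at $x$ is kept with probability at least $\sigma(m)\sigma(-m/2)\ge1/6$. For one of the two vectors $h=\pm\Delta/(2B)$, we thus have
\[
\nu(\ip hZ\ge\gamma)\ge\epsilon/24=p .
\]
Each round with this $w$ proposes an informative cell with conditional probability at least $\chi$. At most $V$ iterates are tested. Except with probability $V(1-\chi)^R\le\epsilon/4$, no such iterate therefore undergoes $R$ rounds without an informative cell. Call this event $\Omega_2$.

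For $|t|\le2B$, concavity of $\psi$ on $[0,\infty)$ gives $t\psi(t)\ge t^2\tanh(B)/(2B)\ge t^2/(3B)$. An informative cell thus satisfies
\[
2B\|G_U\|\ge\ip{G_U}\Delta\ge\frac{4B^2\alpha}{3B},\qquad\text{so that}\qquad\|G_U\|\ge\frac{2\alpha}3 .
\]
On $\Omega_1$ it is not discarded and has $\|\widehat G_U\|\ge\alpha/2$, so an update occurs. On $\Omega_1\cap\Omega_2$, the final iterate therefore satisfies \eqref{eq:acc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $w_*$ from Lemma~\ref{lem:approx}, and let $\mathcal X_0=\{x:|w_*^\top\phi_M(x)-g_*(x)|>\zeta\}$. Then $\E\rx(\mathcal X_0)\le2e_M$. Outside an event of probability
\[
(1+4/\epsilon+2n)e_M\le(7n/\epsilon)e_M\le\epsilon/2,
\]
we have $\|w_*\|\le2B$ and $\rx(\mathcal X_0)\le\epsilon/2$, and none of the $n$ inputs lies in $\mathcal X_0$.

Let $g_0$ equal $w_*^\top\phi_M$ on $\mathcal X_0$ and $g_*$ elsewhere. Runs on data with log-odds $g_0$ and $g_*$ can be coupled so that they coincide unless an input lies in $\mathcal X_0$. Proposition~\ref{prop:ideal} now gives \eqref{eq:goal} with probability at least $1-\epsilon$. The bound on the expected excess error follows from \eqref{eq:excess}.

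For (a), insert Theorem~\ref{thm:s1} into \eqref{eq:par}. Up to factors of the form $\Gamma$,
\[
V\lesssim1,\qquad R\lesssim\frac{\log(1/\epsilon)}{s\epsilon},\qquad n_1+n_2\lesssim\frac{\log(1/\epsilon)}\epsilon,\qquad M\lesssim\log\frac1\epsilon,\qquad K\lesssim s .
\]
The memory and the cost per example are $O(KM)$, which proves (a).

For (b), insert Theorem~\ref{thm:s2}, and note that $B\le1/\gamma$. Up to factors $\gamma^{-C(L)}$ and fixed powers of $\log(1/p)$,
\[
V\lesssim p^{-2/L},\qquad R\lesssim s^{-1}p^{-1-2/L},\qquad n_1+n_2\lesssim p^{-1-4/L},\qquad M\lesssim p^{-8/L}.
\]
So $n\lesssim s^{-1}p^{-2-8/L}$. The memory is $O(sLM^2)\lesssim sp^{-16/L}$, and the number of operations is $O(nsLM^3)\lesssim p^{-2-32/L}$. Since $32/L\le0.8\,\delta$, the logarithms can be absorbed into $p^{-\delta}$.
\end{proof}

\begin{rmk}
In (a), round the coordinates of $\phi_M(x)$ and $\widehat G_U$ toward zero on a dyadic grid of mesh at most $\zeta/(10B\sqrt M)$. The approximation error grows to at most $1.2\zeta$, and the left side of \eqref{eq:est} is at most $0.6\zeta+\zeta+0.1\zeta$. The proof is therefore unaffected. The deflated vectors lie in the unit ball on a grid finer by the integer factor $1/\theta_J$. Hence $O(\log(\Gamma M))$ bits per coordinate suffice.
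\end{rmk}

\section{Proof of Corollary~\ref{cor}}
For the first search, $\zeta$ and $H$ do not depend on $\epsilon$. Put
\[
\Xi=\sup_{\|x\|\le1}\big|w_*^\top\phi_M(x)-\E[w_*^\top\phi_M(x)]\big| .
\]
The maps $t\mapsto\beta_H(\omega_i)(\cos(t+b_i)-\cos b_i)$ are $H$-Lipschitz and vanish at zero. Symmetrization and the contraction inequality give $\E\Xi\le2H/\sqrt M+4H\sqrt{d/M}$. By McDiarmid's inequality, $\Xi\le\E\Xi+H\sqrt{2\log(3/\delta')/M}$ with probability at least $1-\delta'/3$. Also, $\frac1M\sum_i\|v_i\|^2\le2d$ except with probability $e^{-Md/8}$.

Together with Lemma~\ref{lem:approx}, this shows that, for $\Gamma$ large enough, the following hold with probability at least $1-\delta'$. The hypothesis of Proposition~\ref{prop:ideal} is satisfied with $g_0=g_*$, and $\phi_M$ is $\sqrt{2d}$-Lipschitz. Fix such features.

The function $g_*$ is $B$-Lipschitz, so $|g_*|\ge m$ on the support of $\rx$. If $\|w\|\le4B$, then $w^\top\phi_M$ is $6B\sqrt d$-Lipschitz. Define
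\[
r_0=\frac m{24B\sqrt d},\qquad\epsilon_0=\min\Big\{\frac m{20B},\ \inf_{x\in\operatorname{supp}\rx}\rx(\|X-x\|\le r_0)\Big\}.
\]
The support is covered by finitely many balls of radius $r_0/2$ centered in it, so $\epsilon_0>0$.

Call a run \emph{good} if $\sgn(g_*)\widehat g\ge m/4$ on the whole support. If $\|w\|\le4B$ and this fails at $x$, then $\sgn(g_*)\widehat g\le m/2$ on the ball of radius $r_0$ around $x$. This violates \eqref{eq:acc}. By Proposition~\ref{prop:ideal}, the runs are independently good with probability at least $1-m/(40B)$.

Every averaged output is bounded by $4B$. If the fraction of runs that are not good is at most $m/(20B)$, then $\sgn(g_*)\overline g_t>0$ on the support, and $\Ex(\overline g_t)=0$. By Hoeffding's inequality, this fails with probability at most $\exp(-2t(m/(40B))^2)$.\qed

\section{Proof of Theorem~\ref{thm:cvx}}\label{app:cvx}
\paragraph{The distributions.}
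On the basis vectors $e_1,\dots,e_d$, the Gram matrix of $k$ is
\[
\mathbf K=\frac1{2e}\one\one^\top+\frac{1-e^{-1}}2I .
\]
The least squared norm of a function with values $y$ is $y^\top\mathbf K^{-1}y$. We have $\one^\top\mathbf K^{-1}\one\le2e<9$ and $\mathbf K^{-1}\preceq4I$. Hence
\begin{equation}\label{eq:norm}
\text{the values $u\one+u'e_i$ are attained by some $g$ with }\|g\|_\Sp\le3|u|+2|u'| .
\end{equation}
For $m\le1/15$, let $\rho_i$ have uniform marginal on $e_1,\dots,e_d$, with log-odds $-m$ at $e_i$ and $m$ at the other points. By \eqref{eq:norm}, $\rho_i\in\mathcal P(1,m)$.

\paragraph{The features.}
Put $z_j=\phi_M(e_j)$, $\overline z=\frac1d\sum_jz_j$ and $\widehat C=\frac1d\sum_j(z_j-\overline z)(z_j-\overline z)^\top$. Given the phases $b_1,\dots,b_M$, the vectors $\sqrt Mz_j$ are i.i.d.\ and have independent coordinates in $[-1,1]$. Coordinate $l$ has mean $e^{-1/2}\cos b_l$ and variance
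\[
\tfrac12(1-e^{-1})^2\cos^2b_l+\tfrac12(1-e^{-2})\sin^2b_l\in[0.19,0.44].
\]
For $d\ge M$, the sample covariance of $d$ such sub-Gaussian vectors has expected operator-norm error $O(\sqrt{M/d})$ \citep[Theorem 4.7.1]{vershynin2018}. Centering at the sample mean adds at most $M/d$. The conditional mean squared error of $\overline z$ is at most $1/d$. By symmetry, $\frac1M\sum_l\cos^2b_l\ge1/2$ with probability at least $1/2$. If $d/M$ is a large enough constant, then with probability at least $1/4$,
\begin{equation}\label{eq:event}
\frac1{8M}I\preceq\widehat C\preceq\frac1MI,\qquad\|\overline z\|\ge\frac13 .
\end{equation}
Assume \eqref{eq:event} from now on.

\paragraph{The objectives.}
Choose $D>0$ and $0<c_\ell\le1\le C_\ell$ with $c_\ell\le\ell''\le C_\ell$ on $[-D,D]$. All constants below depend only on $\ell$. Put
\[
Q(t)=\sigma(m)\ell(t)+\sigma(-m)\ell(-t),\qquad\xi=-Q'(0)=\psi(m)|\ell'(0)| .
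\]
We take $m$, and hence $\xi$, small enough in terms of $\ell$. Define
\[
F_0(w)=\frac1d\sum_jQ(w^\top z_j)+\frac\lambda2\|w\|^2,\qquad
F_i(w)=F_0(w)+\frac{\psi(m)}d\big(\ell(-w^\top z_i)-\ell(w^\top z_i)\big).
\]
Then $F_i$ is the objective for $\rho_i$. All these functions are convex. On the ball $\|w\|\le D$, their Hessians lie between $(c_\ell\Lambda/8)I$ and $(C_\ell+\lambda)I$, where $\Lambda=\lambda+1/M$. Let $w_0$ and $w_i$ be their minimizers on this ball.

We claim that
\begin{equation}\label{eq:w0}
\|w_0\|\le\frac{C_1\xi}{1+\lambda},\qquad w_0^\top\overline z\ge\frac{2c_1\xi}{1+\lambda}.
\end{equation}
Note that $\nabla F_0(0)=-\xi\overline z$. If $\lambda\ge1$, strong convexity gives $\|w_0\|\le\xi/\lambda$. If $\lambda<1$, let $t_*\in(0,\xi/c_\ell]$ be the global minimizer of $Q$, and put $w'=t_*\overline z/\|\overline z\|^2$. Then $\|w'\|\le3\xi/c_\ell\le D$. Since $F_0(w_0)\ge Q(t_*)$,
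\[
\frac{c_\ell\Lambda}{16}\|w'-w_0\|^2\le F_0(w')-Q(t_*)\le\frac{C_\ell}2w'^\top\widehat Cw'+\frac\lambda2\|w'\|^2\le\frac{C_\ell\Lambda}2\|w'\|^2 .
\]
This proves the first bound. For the second, convexity and comparison with the point $\xi\overline z/(C_\ell+\lambda)$ give
\[
F_0(0)-\xi w_0^\top\overline z\le F_0(w_0)\le F_0(0)-\frac{\xi^2\|\overline z\|^2}{2(C_\ell+\lambda)} .
\]
So we may take $c_1=1/(36C_\ell)$.

\paragraph{One reversed label has too little influence.}
By \eqref{eq:w0} and \eqref{eq:rev}, at least a fraction $c_1/C_1$ of the indices satisfy $w_0^\top z_i\ge c_1\xi/(1+\lambda)$. For small $m$ we have $\|w_0\|\le D/2$, so $\nabla F_0(w_0)=0$ and $\|\nabla F_i(w_0)\|\le C_2\xi/d$. Strong convexity and $\Lambda\ge(1+\lambda)/M$ give
\[
\|w_i-w_0\|\le\frac{8C_2M}{c_\ell d}\cdot\frac\xi{1+\lambda}<\frac{c_1\xi}{1+\lambda},
\]
provided that $d=C_3M$ for a large enough integer $C_3$. For small $m$, the point $w_i$ is then interior, so it is the unique global minimizer of $F_i$. For the indices above, $w_i^\top z_i>0$, and the excess error under $\rho_i$ is at least $\psi(m)/d$.

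The law of the features is invariant under permutations of the input coordinates. The conclusion therefore holds for the fixed distribution $\rho_1$ with probability at least $c_1/(4C_1)$.\qed

\section{Proof of Theorem~\ref{thm:opt}}
\paragraph{Part (a).}
Use $\rho_1$ from Appendix~\ref{app:cvx}, with $m=1/15$ and $d=\lceil e^{5M}\rceil+1$. Condition on the phases. The $z_j$ are i.i.d., with independent and continuously distributed coordinates. Given $z_1$, each open orthant with vertex $z_1$ has probability at least $\prod_{l\le M}\min\{u_l,1-u_l\}$, where $u_l$ is the distribution function of coordinate $l$ evaluated at $z_1$.

The $u_l$ are uniform, so the negative logarithm of this product has mean $(1+\log2)M\le1.7M$. With probability at least $1/2$, the product is at least $e^{-3.4M}$. In that case, every orthant contains one of $z_2,\dots,z_d$, except with probability $2^M\exp(-e^{1.6M})\le1/2$. Then no hyperplane strictly separates $z_1$ from the other points, so $z_1$ lies in their convex hull. A linear function that is positive on $z_2,\dots,z_d$ is then positive on $z_1$. Every $w$ therefore misclassifies some point and has excess error at least $\psi(m)/d$.

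\paragraph{Part (b).}
Give $e_1$ mass $1/(2n)$ and $e_2$ the remaining mass. Let the log-odds be $1/15$ at $e_2$ and $\pm1/15$ at $e_1$. By \eqref{eq:norm}, both distributions lie in $\mathcal P(1,1/15)$. With probability at least $1/2$ the sample misses $e_1$, so for one of them the expected excess error is at least $\psi(1/15)/(8n)$. Thus $n\ge c/\epsilon$.

For the second inequality, we construct an algorithm for Proposition~\ref{prop:needle}. Put
\[
\eta=\min\{\eta_0/4,\,1/100\},\qquad p=30\epsilon/\eta,\qquad n'=n+\lceil C/p\rceil,\qquad d=\lceil n'^2/\eta\rceil .
\]
We have $p<1$ for small $\epsilon$. The constant $C\ge1$ is chosen so that $\lceil C/p\rceil$ items contain the needle at least twice with probability at least $1-\eta$. The items are pairs $(i,j)\in\{1,\dots,d\}\times\{1,2,3\}$.

Run three copies of the learner on the first $n$ items. Copy $j'$ converts $(i,j)$ into the input $e_i$ with an independent label, whose mean is $-1/10$ if $j=j'$ and $1/10$ otherwise. Among the remaining items, store for each copy the first $\lceil6C/\eta\rceil$ whose inputs it classifies as negative. Report a needle if one of the three lists contains a repeated item.

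In the uniform model, a repetition occurs with probability at most $n'^2/(3d)\le\eta$.

In the needle model, condition on the needle $(i_0,j_0)$. Copy $j_0$ receives i.i.d.\ examples. Their label mean is $1/30$ at $e_i$ for $i\ne i_0$. Since $d\ge1/p$, the mean at $e_{i_0}$ is
\[
\frac1{10}\cdot\frac{-p+(1-p)/(3d)}{p+(1-p)/d}\in\Big[-\frac1{10},-\frac1{30}\Big].
\]
The log-odds thus has absolute value at least $1/15$, and has the form \eqref{eq:norm} with $|u|\le0.07$ and $|u'|\le0.27$. So this distribution lies in $\mathcal P(1,1/15)$.

By \eqref{eq:excess} and Markov's inequality, with probability at least $1-\eta$ the learned classifier disagrees with the Bayes classifier on mass less than $p$. It then classifies $e_{i_0}$ as negative, and its negative region has mass at most $3p$. Except with further probability $2\eta$, the needle occurs twice among the remaining items and the list of copy $j_0$ does not overflow. In that case the algorithm reports a needle.

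The two error probabilities sum to at most $4\eta\le\eta_0$. By averaging, all free randomness can be fixed without increasing this sum. The algorithm uses $3S+O(\log n')$ bits, including a time counter. Proposition~\ref{prop:needle} gives
\[
n'\big(3S+O(\log n')\big)\ge c_0/p^2 .
\]
Since $n\ge c/\epsilon$, we have $n'=O(n)$, and the claim follows.\qed

\end{document}
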